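# Exact Conditions for Consistent Density Estimation from a Sample Drawn Without Replacement under Unknown Bounded Bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ is drawn without replacement, with probabilities proportional to a biasing function, and is recorded in order. The biasing function is known only to take values in a fixed interval $[1,\Gamma]$, and the population size $N$ is known only to lie in $[N_-,N_+]$, where $N_-\ge n$. We prove that the population density can be estimated consistently, uniformly over all such biases and over a Besov ball of Hölder continuous densities, if and only if
$$\log(eN_+/n)\,\log(eN_+/N_-)=o(\log n)$$
and either $\Gamma<2$ or $N_+/N_-\to1$. The same criterion holds for a proportion in an arbitrary fixed population. For known $N$, the threshold is therefore $n=N^{1-o(1)}$. If only an upper bound on $N$ is known, the threshold is $n=N_+\exp(-o(\sqrt{\log N_+}))$ when $\Gamma<2$, and a near census is needed when $\Gamma\ge2$. For proportions, we also find the exact limit of the minimax risk in three regimes where consistency fails.

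**Keywords:** biased sample; unknown biasing function; successive sampling; density estimation; minimax risk

**MSC:** 62G07, 62G20, 62D05

## 1. Introduction

Let $X_1,\dots,X_N$ be an unobserved population of independent random variables with density $g$ on $[0,1]$. A member selected with probability proportional to a biasing function $\eta$ has, for large $N$, approximately the density
$$\eta(y)g(y)/\mu,\qquad \mu=\int_0^1\eta(y) g(y)\,dy. \tag{1}$$

Efromovich [1] and Chesneau [2] studied the recovery of $g$ from independent observations with density (1). Liu and Xu [3] turned to negatively associated observations. For these, Ye, Liu and Yu [4] proposed a block thresholding wavelet estimator, naming sampling without replacement among the motivating examples. All of these estimators divide by $\eta$, which must be known, and [4] also requires it to be monotone. Under independence, some knowledge of $\eta$ is indispensable, because the data determine only the product in (1).

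We ask whether the dependence caused by sampling without replacement can take the place of that knowledge. The sampling scheme is the following.

**Definition 1.** *Given $N$ units with positive weights, a successive sample of size $n$ is obtained by $n$ consecutive draws. Each draw selects one of the remaining units with probability proportional to its weight.*

We observe the values $Y_1,\dots,Y_n$ of a successive sample with weights $\eta(X_i)$, in the order drawn. Heavy units are used up first, so the order carries information about the bias. The observations are in general not identically distributed, and we use no result of [4].

The asymptotic theory of successive sampling goes back to Rosén [5] and Gordon [6]. Three earlier works are closest to our question. Bickel, Nair and Wang [7] showed that, for a given biasing function, the order permits inference when $N$ is unknown. Berchenko, Rosenblatt and Frost [8] allowed unknown weights that are constant on finitely many observed classes, and they used the times of the draws. Eden et al. [9] allowed arbitrary unknown weights close to given ones, for sampling with replacement. They reduced the bias to order $k$ with about $N^{1-1/k}$ draws by counting repeated selections of the same unit. In our problem the weights have no structure, no unit is seen twice, and there is no clock.

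We determine exactly when such a bias can be removed. The criterion shows two effects that, to our knowledge, are new. Uncertainty about $N$ enters through a product of two logarithms, and there is a critical ratio, equal to $2$, between the largest and the smallest weight. The proofs combine classical tools: Rosén's approximation, analytic continuation along chains of discs (see [10]), and moment matching as used in [9,11].

## 2. Notations and Assumptions

Let $2\le n\le N_-\le N_+$ be integers. Limits are taken as $n\to\infty$, with $N_\pm$ depending on $n$. Fix $\Gamma>1$ and $1\le p\le\infty$. Our assumptions are as follows.

**(A1)** $g$ belongs to the set $\mathcal G$ of densities in a fixed ball of $B^s_{h,q}[0,1]$ centred at zero, where $1\le h,q\le\infty$ and $s>1/h$. The radius exceeds the norm of the constant function $1$.

**(A2)** $\eta$ is measurable and $1\le\eta\le\Gamma$.

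**(A3)** $N_-\le N\le N_+$.

**Remark 1.** Rescaling $\eta$ does not change the sample, so (A2) only bounds $\sup\eta/\inf\eta$. We use just two consequences of (A1). The members of $\mathcal G$ are uniformly Hölder of some order $s_0\in(0,1)$. Also, for some $\gamma_0\in(0,1/2]$, the class contains $1+\gamma\cos2\pi y$ whenever $|\gamma|\le\gamma_0$.

The minimax risk for the density is
$$R_n=\inf_{\hat g}\ \sup_{g,\eta,N}E\|\hat g-g\|_p .$$

We also consider a problem with no model for the population. An *admissible population* is a fixed list of $N\in[N_-,N_+]$ units, with labels $x_i\in\{0,1\}$ and weights $w_i\in[1,\Gamma]$. Its proportion is $\pi=N^{-1}\sum_ix_i$. Only the ordered labels of a successive sample are observed. Put
$$Q_n=\inf_{\hat\pi}\ \sup E|\hat\pi-\pi|,$$
where the supremum is over admissible populations. Estimators may depend on $\Gamma$ and $N_\pm$.

Write
$$A=\log\frac{eN_+}{n},\qquad B=\log\frac{eN_+}{N_-},\qquad \kappa=\frac{\log n}{AB},\qquad \lambda(x)=\frac{x-1}{2(x+1)} .$$
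Note that $1\le B\le A$. By elementary calculus, two probabilities whose odds differ by a factor of at most $x^2$ differ by at most $2\lambda(x)$.

Let $T_i$ be independent exponential times with rates $w_i$. Listing the units by increasing $T_i$ produces a successive sample [6].

A *unit law* is a distribution of $(x,w)$ on $\{0,1\}\times[1,\Gamma]$ with finite support. The unit law of a fixed population is its empirical distribution. For a unit law, define
$$H(t)=E(1-e^{-tw}),\qquad H_1(t)=E\,x(1-e^{-tw}),\qquad f=H_1\circ H^{-1}.$$
We call $f$ the *depletion curve*. It is defined on $(-\infty,1)$, satisfies $f(0)=0$ and $0\le f'\le1$, and extends continuously to $f(1)=Ex$.

Throughout, $D(z,R)$ is an open disc in $\mathbb C$ and $r=1/(6\Gamma)$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Gamma$ and $\mathcal G$.

## 3. Estimator and Main Results

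Let $S_l$ be the number of ones among the first $l$ labels. Call an admissible population of size $N$ with curve $f$ *compatible* with the data if
$$\max_{l\le n}|S_l-Nf(l/N)|\le n^{2/3}. \tag{2}$$
Let $\hat\pi$ be the midpoint of the smallest and largest proportions among compatible populations. Set $\hat\pi=1/2$ if there are none.

To estimate $g$, let $\varepsilon_n$ be the maximal risk of $\hat\pi$ plus $n^{-1/2}$. Let $m$ be the largest integer with $2^m\le\max(1,\varepsilon_n^{-1/3})$. For each dyadic interval $I$ of length $2^{-m}$, compute $\hat\pi_I$ from the labels $1_I(Y_l)$. The Haar wavelet estimator is
$$\hat g=2^m\sum_I\hat\pi_I1_I. \tag{3}$$

**Theorem 1.** *Under (A1)–(A3), the following are equivalent:*

*(a) $R_n\to0$;*

*(b) $Q_n\to0$;*

*(c) $\kappa\to\infty$, and either $\Gamma<2$ or $N_+/N_-\to1$.*

*When (c) holds, $\hat g$ and $\hat\pi$ are uniformly consistent.*

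**Theorem 2.** *(a) If $A=o(\log n)$ and $\kappa\to0$, then $Q_n\to\lambda(\sqrt\Gamma)$.*

*(b) If $A=o(\log n)$, $N_+/N_-\to\infty$ and $\Gamma\ge2$ is an integer, then $Q_n\to\lambda(\sqrt\Gamma)$.*

*(c) If $n=o(N_+^{2/3})$, then $Q_n\to\lambda(\Gamma)$.*

The following finite-sample bounds give the sufficiency in Theorem 1.

**Proposition 1.** *For every admissible population,*
$$E|\hat\pi-\pi|\le C(\kappa B)^{-c}+\min\Big\{\tfrac12\big(1-N_-/N_+\big),\ \lambda(\sqrt\Gamma)\Big\}. \tag{4}$$
*If $\Gamma<2$ and $\kappa\ge2$, then also*
$$E|\hat\pi-\pi|\le C(\log\kappa)^{-c}. \tag{5}$$
*Moreover, $E\|\hat g-g\|_\infty\le C\varepsilon_n^{s_0/3}$ under (A1)–(A3).*

For comparison, let $R_n^*$ and $Q_n^*$ be the minimax risks when the times $T_{(1)}<\dots<T_{(n)}$ are observed as well.

**Theorem 3.** *Let $n\le N_+/2$ and $k_n=\log n/\log\big((N_+/n)\log n\big)$. For all sufficiently large $n$, and whatever $N_-$ is, both $R_n^*$ and $Q_n^*$ lie between $ce^{-Ck_n}$ and $Ce^{-ck_n}$.*

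**Remark 2.** By Theorem 3, the factor $B$ and the critical ratio $2$ are both caused by the missing clock. Since $R_n\ge R_n^*$, the theorem also shows that polynomial rates such as those in [1,2] are impossible under (A2), even if $N$ is known and $n=\lfloor N/2\rfloor$.

**Remark 3.** The criterion in Theorem 1 and the constants in Theorem 2 are exact. We do not claim that the rates in (4) and (5) are sharp, and we do not study the cost of computing $\hat\pi$.

## 4. Examples

The examples below are analytic; no simulations are reported.

**Example 1.** Let $N$ be known. Then $B=1$, and for every $\Gamma$ consistency is possible exactly when $n=N^{1-o(1)}$. By (4), any prescribed accuracy is reached for large $N$ with $N^{1-a}$ draws, where $a>0$ depends on that accuracy and on $\Gamma$.

**Example 2.** Let only an upper bound on $N$ be known, so that $N_-=n$ and $B=A$. Suppose that $N_+/n\to\infty$. The limits of $Q_n$ are as follows.

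| Regime | $1<\Gamma<2$ | $\Gamma=2,3,\dots$ |
|---|---|---|
| $\log(N_+/n)\ll\sqrt{\log n}$ | $0$ | $\lambda(\sqrt\Gamma)$ |
| $\sqrt{\log n}\ll\log(N_+/n)\ll\log n$ | $\lambda(\sqrt\Gamma)$ | $\lambda(\sqrt\Gamma)$ |
| $n\ll N_+^{2/3}$ | $\lambda(\Gamma)$ | $\lambda(\Gamma)$ |

In the first row, the limit jumps at $\Gamma=2$ from $0$ to $(3-2\sqrt2)/2\approx0.086$.

**Example 3.** Take $N$ independent units whose types $(x,w)=(0,1)$ and $(1,2)$ are equally likely. Take also a $\mathrm{Binomial}(N,5/8)$ number of independent units whose types $(0,1),(1,1),(1,2)$ have probabilities $2/5,2/5,1/5$. The mean labels are $1/2$ and $3/5$. Nevertheless, the thinning argument in Section 5 couples the two label sequences so that they agree until the second population is exhausted.

## 5. Proofs of the Theorems

We begin with four lemmas for the upper bounds and four for the lower bounds. Let
$$\mathcal U=\bigcup_{0\le u<1}D(u,r(1-u)).$$
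This is the convex hull of $D(0,r)$ and the point $1$, with that point removed. It is a convex subset of the unit disc.

**Lemma 1.** *Every depletion curve extends holomorphically to $\mathcal U$, with $|f'|\le3$. In particular, $|f''(u)|\le3/(r(1-u))$ for $0\le u<1$.*

**Proof.** Let $u=H(t)$ and $|\zeta|\le1/(3\Gamma)$. Then $|e^{-w\zeta}-1|<1/2$, so
$$|H'(t+\zeta)-H'(t)|\le\tfrac12H'(t),\qquad |H_1'(t+\zeta)|\le\tfrac32H'(t).$$
By the contraction principle, $H$ is injective on $D(t,1/(3\Gamma))$, and the image contains $D(u,rH'(t))$. Also $H'(t)\ge1-u$. Hence $f$ extends to $D(u,r(1-u))$, where $|f'|=|H_1'/H'|\le3$. These extensions agree on the real axis, and therefore on overlaps. The last claim is Cauchy's estimate. □

**Lemma 2.** *The true population violates (2) with probability at most $4n\exp(-n^{1/3}/10)$.*

**Proof.** There is no error at $l=N$. For $l<N$, let $H(t)=l/N$, $V=\sum_i1\{T_i\le t\}$ and $V_1=\sum_ix_i1\{T_i\le t\}$. Then $EV=l$, $EV_1=Nf(l/N)$ and $|S_l-V_1|\le|V-l|$. Both sums have variance at most $n$. Apply Bernstein's inequality to each, with deviation $n^{2/3}/2$, and sum over $l$. □

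**Lemma 3.** *Let $0<\rho\le1$.*

*(a) Let $r=r_0\ge r_1\ge\cdots>0$, $z_0=0$ and $z_{j+1}=z_j+r_j/16$. Let $G$ be holomorphic with $|G|\le1$ on $\bigcup_jD(z_j,r_j)$. If $k\ge22$ and $|G|\le(\rho/e)^k$ on $[0,\rho r/8]$, then*
$$|G|\le\exp\big(-(3/4)^jk/5\big)\quad\text{on }[0,z_j].$$

*(b) Let $\Delta$ be holomorphic on $\mathcal U$, with $\Delta(0)=0$ and $|\Delta'|\le6$. If $k>0$ and $|\Delta|\le6(\rho/e)^k$ on $[0,\rho)$, then $\sup_{[0,1)}|\Delta|\le Ck^{-c}$.*

**Proof.** (a) Let $J=\lfloor k/4\rfloor$, and interpolate $G$ at the nodes $j\rho r/(8J)$, $0\le j\le J$. On $D(0,r/8)$, Lagrange's formula bounds the interpolating polynomial by
$$(\rho/e)^k\frac{(4J/\rho)^J}{J!}\le(\rho/e)^k(4e/\rho)^J\le(\rho/e)^{k-3J}\le e^{-k/4}.$$
Hermite's integral formula, on circles of radius tending to $r$, bounds the remainder by $\frac87(\frac27)^{J+1}$. Hence $|G|\le3e^{-k/4}\le e^{-k/5}$ on $D(0,r/8)$.

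Let $M_j$ be the supremum of $|G|$ on $D(z_j,r_j/8)$. This disc contains $D(z_{j+1},r_{j+1}/16)$. Hadamard's three circles theorem gives $M_{j+1}\le M_j^{3/4}$, and (a) follows.

(b) We may assume that $k\ge22$. Apply (a) to $\Delta/6$ with $r_j=r(1-z_j)$, so that $1-z_j=(1-r/16)^j$. For $j=\lfloor\log k\rfloor$, we obtain $|\Delta|\le6e^{-\sqrt k/5}$ on $[0,z_j]$, and $1-z_j\le Ck^{-c}$. The bound on $\Delta'$ covers the remaining interval. □

The next lemma is the only place where $\Gamma<2$ is needed.

**Lemma 4.** *Let $\Gamma<2$ and $F(t)=E[\xi e^{-tw}]$, where $|\xi|\le1$ and $w\in[1,\Gamma]$. Suppose that $|F(t)|\le\delta+Me^{-2t}$ for all $t\ge0$, with $0<\delta\le1\le M$. Then $\sup_{t\ge0}|F(t)|\le CM\delta^{c_0}$, where $c_0\in(0,1]$ depends only on $\Gamma$.*

**Proof.** We use the Bernstein–Walsh theorem [12, Theorem 6.3.1]. It states that a function holomorphic near a compact set with connected complement can be approximated uniformly on that set, by polynomials of degree at most $J$, with error $O(e^{-cJ})$ for some $c>0$.

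Choose $a$ with $e^{-2}<a<e^{-\Gamma}$. Apply the theorem to the function equal to $0$ near $\{|z|\le a\}$ and to $1$ near $[e^{-\Gamma},e^{-1}]$. By Cauchy's estimate, the resulting polynomial $\sum_{j\le J}b_jz^j$ has $|b_j|\le Ce^{-cJ}a^{-j}$. Evaluating it at $z=e^{-w}$ gives
$$\Big|F(t)-\sum_{j\le J}b_jF(t+j)\Big|\le Ce^{-cJ}.$$
Therefore
$$|F(t)|\le Ce^{-cJ}\Big(1+\sum_{j\le J}a^{-j}(\delta+Me^{-2j})\Big)\le Ce^{-cJ}(M+\delta e^{2J}).$$
Take $J=\lfloor\frac12\log(1/\delta)\rfloor$. □

A *random population* has a size in $[N_-,N_+]$, possibly random. Given the size, its units are independent with a common unit law.

**Lemma 5.** *Suppose that two random populations have mean labels $\pi_0$ and $\pi_1$, and that their sampled label sequences are at total variation distance $\tau$. Then*
$$Q_n\ge\tfrac12(1-\tau)|\pi_0-\pi_1|-n^{-1/2},\qquad R_n\ge c(1-\tau)|\pi_0-\pi_1|.$$
*The same holds for $Q_n^*$ and $R_n^*$ if the times are included in the data.*

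**Proof.** For any estimator, the two expected distances to $\pi_0$ and $\pi_1$ sum to at least $(1-\tau)|\pi_0-\pi_1|$. The realized proportion is within $n^{-1/2}$ of the mean label in expectation. This proves the first bound.

For the second, give each unit a value $X$ whose density, given $(x,w)$, is $1+(2x-1)\gamma_0\cos2\pi y$. The two marginal densities of $X$ belong to $\mathcal G$, and their $L^p$ distance is at least $c|\pi_0-\pi_1|$. The sampled values arise from the sampled labels by the same randomization in both cases. Their laws are thus at distance at most $\tau$.

It remains to make the weight a function of $X$. Divide $[0,1]$ into $M$ equal cells. Independently on each cell, let $\eta$ be a constant drawn from the conditional law of $w$ given that $X$ equals the midpoint of the cell. Every realization of $\eta$ satisfies (A2).

Let $M\to\infty$ with $n$ fixed. The probability that two units share a cell tends to zero, and the conditional law of $w$ is continuous in $X$. Hence the law of $(X_i,\eta(X_i))_{i\le N}$, averaged over $\eta$, converges in total variation to that of $(X_i,w_i)_{i\le N}$. The two-point argument now applies to $g$. Including the times changes none of these steps. □

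**Lemma 6.** *Consider two sequences of random populations with nonrandom sizes $N\le\tilde N$ and curves $f,\tilde f$. Put $\theta=N/\tilde N$. Suppose that $f'(0)=\alpha\in(0,1)$ is fixed, and that $f(u)-\tilde f(\theta u)/\theta$ has a zero of order at least $k+1\ge2$ at $0$. If*
$$n/N\to0\qquad\text{and}\qquad n\big(n/(rN)\big)^{2k}\to0, \tag{6}$$
*then the total variation distance between the label sequences tends to zero.*

**Proof.** The variables $U_i=H(T_i)$ are independent and uniform. Given them, the labels in sampling order are independent Bernoulli variables with parameters $f'(U_{(l)})$.

By Lemma 1, there is a fixed $u_0>0$ such that on $[0,u_0]$ both $f'$ and $\tilde f'$ are uniformly Lipschitz and take values in $[\alpha/2,(1+\alpha)/2]$. For Bernoulli product laws with parameters in this range, the squared total variation distance is at most $C_\alpha$ times the sum of the squared parameter differences. Moreover,
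$$P(U_{(n)}>u_0)\to0,\qquad \sum_{l\le n}E(U_{(l)}-l/N)^2\le\sum_{l\le n}2l/N^2\to0 .$$
Up to $o(1)$, the two laws are therefore Bernoulli products with parameters $f'(l/N)$ and $\tilde f'(\theta l/N)$. By Lemma 1 and Schwarz's lemma, these parameters differ by at most $6(n/(rN))^k$. Now use (6). □

**Lemma 7.** *Let $k\ge1$, $v_j=1+(\Gamma-1)j/k$ for $0\le j\le k$, and $C_0=2e(\Gamma+1)/(\Gamma-1)$.*

*(a) For real $m_0,\dots,m_k$, there are numbers $\sigma_j$ with $\sum_j\sigma_jv_j^i=m_i$ for $0\le i\le k$ and $|\sigma_j|\le C_0^k\max_i|m_i|$.*

*(b) There is a unit law $\mathcal F_k$ with mean label $\frac12+(4C_0)^{-k}$ and curve $u/2+O(u^{k+1})$.*

**Proof.** (a) Let $\sum_ib_{ji}w^i$ be the Lagrange polynomial of the node $v_j$, and take $\sigma_j=\sum_ib_{ji}m_i$. The bound follows from
$$\sum_i|b_{ji}|\le\frac{(1+\Gamma)^kk^k}{(\Gamma-1)^k\,j!\,(k-j)!}\le C_0^k .$$

(b) Take $m_0=(4C_0)^{-k}$ and $m_1=\dots=m_k=0$. Then $|\sigma_j|\le4^{-k}\le1/(2k+2)$. Let $w$ be uniform on the nodes, with $P(x=1,w=v_j)=1/(2k+2)+\sigma_j$. Then $H_1-H/2=\sum_j\sigma_j(1-e^{-tv_j})=O(t^{k+1})$. □

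The last lemma shows that a small population can imitate a much larger one to high order. It accounts for the factor $B$.

**Lemma 8.** *There are numbers $a_J>0$, depending only on $J$ and $\Gamma$, with $a_J\to\infty$ and the following property. Fix a unit law with curve $\tilde f(u)=\alpha u+O(u^{J+1})$, where $J\ge1$ and $0<\alpha<1$. For all sufficiently small $\theta$, there is a unit law with mean label $\alpha$ whose curve satisfies*
$$f(u)=\tilde f(\theta u)/\theta+O(u^{k+1}),\qquad k=\lfloor a_J\log(1/\theta)\rfloor .$$

**Proof.** Define $a=a_J$ by $a\log\big(C_0(1+4\Gamma a)\big)=J/4$, and put $\Lambda=\log(1/\theta)$. Let $w$ be uniform on the $k+1$ nodes of Lemma 7. This determines $H$. Set
$$\Psi(t)=\tilde f(\theta H(t))/\theta-\alpha H(t).$$
For $|t|\le\Lambda/(4\Gamma)$ we have $|H(t)|\le2\theta^{-1/4}$. For small $\theta$, the function $\Psi$ is therefore holomorphic there, and
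$$|\Psi|\le C_J\theta^{J-(J+1)/4}\le C_J\theta^{J/2}.$$
Cauchy's estimate gives, for $i\le k$,
$$|\Psi^{(i)}(0)|\le C_J\theta^{J/2}\,i!\,(4\Gamma/\Lambda)^i\le C_J\theta^{J/2}(1+4\Gamma a)^k .$$

Apply Lemma 7(a) with $m_0=0$ and $m_i=(-1)^{i+1}\Psi^{(i)}(0)$. By the choice of $a$, we get $|\sigma_j|\le C_J\theta^{J/4}=o(1/k)$. For small $\theta$, the formula
$$P(x=1,w=v_j)=\alpha/(k+1)+\sigma_j$$
thus defines a unit law, and its mean label is $\alpha$. For this law, $H_1=\alpha H+\Psi+O(t^{k+1})$. Composing with $H^{-1}$ proves the claim. □

**Proof of Proposition 1.** By Lemma 2, it suffices to bound half the difference between the proportions of two compatible populations. The exceptional probability is absorbed in (4) and (5), since $\kappa\le\kappa B\le\log n$.

Let the two populations have sizes $N\le\tilde N$, curves $f,\tilde f$ and proportions $\pi,\tilde\pi$. The functions $H$ and $H_1$ refer to the first population. Put
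$$\theta=N/\tilde N,\qquad\varphi(u)=\tilde f(\theta u)/\theta,\qquad\Delta=f-\varphi,\qquad\rho=n/N_+ .$$
Since $\theta\,\mathcal U\subset\mathcal U$, we have $|\Delta'|\le6$ on $\mathcal U$. On $[0,1)$ we have $|\Delta'|\le1$. By (2),
$$|\Delta|\le(2n^{2/3}+1)/N\le3n^{-1/3}=3(\rho/e)^{\kappa B/3}\quad\text{on }[0,\rho]. \tag{7}$$

**Part one: Proof of (4).** Lemma 3(b) gives
$$\sup_{[0,1]}|\Delta|\le C(\kappa B)^{-c}. \tag{8}$$
In particular, $|\pi-\varphi(1)|\le C(\kappa B)^{-c}$. Since $\tilde\pi=\theta\varphi(1)+\int_\theta^1\tilde f'$, we also have
$$|\varphi(1)-\tilde\pi|\le1-\theta. \tag{9}$$
For $\theta<1$, the number $\varphi(1)$ is the mean label of the second population after reweighting by $1-e^{-tw}$, for some $t>0$. These factors vary by a ratio of at most $\Gamma$. The odds of $\varphi(1)$ and $\tilde\pi$ therefore differ by a factor of at most $\Gamma$, so $|\varphi(1)-\tilde\pi|\le2\lambda(\sqrt\Gamma)$. This proves (4).

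**Part two: A stronger bound for very unequal sizes.** We claim that, for $\kappa$ larger than a constant,
$$\sup_{[0,1]}|\Delta|\le\delta:=(\theta/e)^{c_1\log\kappa}, \tag{10}$$
with a constant $c_1>0$. If $\theta\ge r^2/9$, this follows from (8).

Otherwise, put $\Lambda=\log(1/\theta)\in[1,B]$ and
$$G(z)=\frac{\sqrt\theta}{8}\Big(H_1(\Lambda z)-\varphi\big(H(\Lambda z)\big)\Big).$$
On the half-plane $\operatorname{Re}z>-1/(2\Gamma)$, both $|H(\Lambda z)|$ and $|H_1(\Lambda z)|$ are at most $2\theta^{-1/2}<r/\theta$. The function $\varphi$ is holomorphic on $D(0,r/\theta)$, where $|\varphi(u)|\le3|u|$. Hence $G$ is holomorphic on this half-plane, with $|G|\le1$.

For real $z\ge0$, we have $G(z)=\sqrt\theta\,\Delta(H(\Lambda z))/8$. Since $H(t)\le\Gamma t$, inequality (7) gives $|G|\le n^{-1/3}$ on $[0,\rho_1]$, where $\rho_1=\rho/(\Gamma\Lambda)$. Now $\log(e/\rho_1)\le CA$, so $n^{-1/3}=(\rho_1/e)^k$ with $k\ge c\kappa\Lambda$.

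Apply Lemma 3(a) with all $r_j=r$ and $j=\lfloor\log\kappa\rfloor$. With $Z=r\lfloor\log\kappa\rfloor/16$, it yields
$$|\Delta|\le8\exp\big(\Lambda/2-c\sqrt\kappa\,\Lambda\big)\quad\text{on }[0,H(\Lambda Z)].$$
The rest of $[0,1]$ has length at most $e^{-\Lambda Z}=\theta^Z$. For large $\kappa$, it follows that $\sup_{[0,1]}|\Delta|\le2\theta^Z\le(\theta/e)^{Z/3}$. This proves (10).

**Part three: Proof of (5).** Let $\Gamma<2$. We may assume that $\kappa$ is large. If $1-\theta\le\delta^{c_0/2}$, then (9) and (10) give $|\pi-\tilde\pi|\le C\kappa^{-c}$, which suffices.

Otherwise, let $\alpha=\varphi'(1)\in[0,1]$. Under the unit law of the first population, define
$$F(t)=E(x-\alpha)e^{-tw}=f(1)-f(H(t))-\alpha(1-H(t)).$$
Lemma 1 gives $|\varphi''|\le C/(1-\theta)$ on $[0,1]$. Also $1-H(t)\le e^{-t}$. By (10) and Taylor's formula for $\varphi$ at $1$,
$$|F(t)|\le2\delta+Ce^{-2t}/(1-\theta).$$
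Lemma 4 now gives $\sup_{t\ge0}|F|\le C\delta^{c_0/2}$. In particular, $|\pi-\alpha|=|F(0)|\le C\kappa^{-c}$.

At $u=H(t)$ we have $f(u)-\alpha u=F(0)-F(t)$. Together with (10), this gives
$$|\tilde f(v)-\alpha v|\le C\delta^{c_0/2}\le(\theta/e)^{c\log\kappa}\qquad(0\le v\le\theta).$$
Lemma 3(b), applied to $\tilde f(v)-\alpha v$ with $\theta$ in place of $\rho$, yields $|\tilde\pi-\alpha|\le C(\log\kappa)^{-c}$. This proves (5).

**Part four: The density.** Given $X_1,\dots,X_N$, the labels $1_I(X_i)$ and weights $\eta(X_i)$ form an admissible population. Hence $E|\hat\pi_I-\int_Ig|\le\varepsilon_n$ for each $I$, and
$$E\|\hat g-g\|_\infty\le4^m\varepsilon_n+C2^{-ms_0}\le C\varepsilon_n^{s_0/3}.\qquad\square$$

**Proof of Theorem 1.** If (c) holds, Proposition 1 gives (a) and (b). If (c) fails, one of the following three cases occurs along a subsequence. In each case, we construct two random populations whose mean labels differ by a fixed positive amount and for which $\tau\to0$. By Lemma 5, both (a) and (b) then fail.

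*Case 1: $\kappa\le\kappa_0$ and $B\le B_0$.* Here $\log n\le\kappa_0B_0A$, so $A\to\infty$. Fix an integer $J>\kappa_0B_0$. Compare $N_+$ units with law $\mathcal F_J$ with $N_+$ units whose labels are fair coins independent of their weights. The second curve is $u/2$. Condition (6) holds with $k=J$, because
$$n\big(n/(rN_+)\big)^{2J}\le\exp\big(\kappa_0B_0A-2J(A-C)\big)\to0 .$$
Lemma 6 gives $\tau\to0$, and the mean labels differ by $(4C_0)^{-J}$.

*Case 2: $\kappa\le\kappa_0$ and $B\to\infty$.* Fix $J$ with $a_J>4\kappa_0$. Take $\tilde N=N_+$ units with law $\mathcal F_J$. Take $N=\lceil\sqrt{N_-N_+}\,\rceil$ units with the law supplied by Lemma 8 for $\theta=N/\tilde N$. The mean labels again differ by $(4C_0)^{-J}$.

We have $\log(1/\theta)=B/2+O(1)$ and $\log(N/n)\ge(A-1)/2\to\infty$. Therefore
$$2k\log\frac{rN}{n}\ge(1-o(1))\frac{a_JAB}{2}=(1-o(1))\frac{a_J}{2\kappa}\log n. \tag{11}$$
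So (6) holds, and $\tau\to0$.

*Case 3: $\Gamma\ge2$ and $\limsup N_-/N_+<\vartheta<1$.* For real $d>1$, let $\mathcal P_d$ be the law under which $(x,w)=(1,d)$ with probability $1/(1+\sqrt d)$, and $(x,w)=(0,1)$ otherwise. Take $d=\lfloor\Gamma\rfloor$ and $N_+$ units with law $\mathcal P_d$.

Give each unit $w$ tickets carrying independent standard exponential times, and let its time $T_i$ be the smallest of them. Keep the tickets whose time is at most $-\log(1-\vartheta)$. Thus each ticket is kept independently with probability $\vartheta$. Delete the units with no kept ticket. Give each surviving unit its number of kept tickets as a new weight, which lies in $[1,\Gamma]$.

Given the population and the set of kept tickets, the times of those tickets are independent with a common continuous law. Their order is therefore uniformly random. Consequently, listing the survivors by $T_i$ is successive sampling with the new weights.

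All survivors precede all deleted units. Their number $N'$ is binomial with mean at least $\vartheta N_+$, so $P(N'\ge N_-)\to1$. On this event, the first $n$ draws from the original and the thinned populations coincide. Conditioning the thinned population on this event gives a random population, and $\tau\to0$.

Given $N'$, the survivors are independent and identically distributed. Their label odds equal the original odds $1/\sqrt d$ multiplied by
$$\frac{1-(1-\vartheta)^d}{\vartheta}>1. \tag{12}$$
The mean labels thus differ by a fixed positive amount. □

**Proof of Theorem 2.** In (a) and (b), we have $\kappa B=\log n/A\to\infty$, so (4) gives the upper bound.

For the lower bound in (a), note that $B\to\infty$. Repeat Case 2 with $\mathcal P_\Gamma$ in place of $\mathcal F_J$, and with $J=1$. Since $\kappa\to0$, inequality (11) again implies (6). The law $\mathcal P_\Gamma$ has mean label $1/(1+\sqrt\Gamma)$ and initial slope $\alpha=E(xw)/Ew=\sqrt\Gamma/(1+\sqrt\Gamma)$. The imitating law has mean label $\alpha$. The difference is $2\lambda(\sqrt\Gamma)$, and Lemma 5 applies.

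For the lower bound in (b), Case 3 applies with $d=\Gamma$ and every fixed $\vartheta\in(0,1)$. As $\vartheta\downarrow0$, the factor (12) tends to $\Gamma$. The difference of the mean labels then tends to $2\lambda(\sqrt\Gamma)$.

For (c), consider the unit law that gives $(1,\Gamma)$ probability $1/(1+\Gamma)$ and gives $(0,1)$ the remaining probability. Compare it with the law obtained by exchanging the labels. Both have initial slope $1/2$, and their mean labels differ by $2\lambda(\Gamma)$. Lemma 6 applies with $N=\tilde N=N_+$ and $k=1$, since $n^3/N_+^2\to0$. Lemma 5 gives the lower bound.

For the upper bound in (c), let $l=\lfloor\sqrt n\rfloor$. By Lemma 1, and Lemma 2 with $l$ in place of $n$, the ratio $S_l/l$ estimates $\alpha=E(xw)/Ew$ uniformly consistently. The odds of $\pi$ are within a factor $\Gamma$ of those of $\alpha$. This confines $\pi$ to an interval of length at most $2\lambda(\Gamma)$, whose endpoints are continuous in $\alpha\in[0,1]$. Take the midpoint of this interval, evaluated at $S_l/l$. □

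**Proof of Theorem 3.** With a clock the problem is linear, and we follow the polynomial method of [9,11]. Put $\rho=n/N_+$ and $L=\log(\rho^{-1}\log n)$, so that $k_n=\log n/L$. We may assume that $L\ge1$.

*Upper bound.* Let $J=\lfloor k_n/8\rfloor$. The claim is trivial if $J=0$. Otherwise, put $b=\rho/(2\Gamma J)$ and
$$P(z)=\Big(\frac{z-e^{-\Gamma b}}{1-e^{-\Gamma b}}\Big)^J=\sum_{j\le J}p_jz^j .$$
Then $P(1)=1$ and $0\le P(e^{-bw})\le(1-1/\Gamma)^J$ for $w\in[1,\Gamma]$. Moreover, $\sum_j|p_j|\le(8J/\rho)^J\le n^{1/8}$. Define
$$W=\sum_jp_j\sum_i1\{T_i\le jb\},\qquad W_1=\sum_jp_j\sum_ix_i1\{T_i\le jb\}.$$
The expected number of times below $Jb$ is at most $n/2$. By Chebyshev's inequality, $T_{(n)}>Jb$ except with probability at most $2/n$, and then $W$ and $W_1$ are observed.

We have $EW_1=\sum_ix_i(1-P(e^{-bw_i}))$, and similarly for $W$. Hence both $E|W/N-1|$ and $E|W_1/N-\pi|$ are at most
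$$(1-1/\Gamma)^J+n^{1/8}N^{-1/2}\le Ce^{-ck_n}.$$
Estimate $\pi$ by $W_1/W$ truncated to $[0,1]$, and by $1/2$ if this ratio is unavailable. When $T_{(n)}>Jb$, the error is at most $2|W/N-1|+2|W_1/N-\pi|$. This bounds $Q_n^*$. Part four of the proof of Proposition 1 then bounds $R_n^*$.

*Lower bound.* Let $N=N_+$ and $J=\lceil C_1(1+k_n)\rceil$, where $C_1=16e^2\Gamma$. Compare $\mathcal F_J$ with the law having the same weight distribution and independent fair labels. The times have the same law in both cases, with density $H'$. Given $T_i=t$, the two label probabilities differ by
$$\frac{|\sum_j\sigma_jv_je^{-tv_j}|}{H'(t)}\le\frac{\Gamma(\Gamma t)^J}{J!\,H'(t)} .$$
Since $ET_{(n)}\le2\rho$, we have $P(T_{(n)}>16\rho)\le1/8$. Coupling the units one by one gives
$$\tau\le\frac18+N\frac{(16\Gamma\rho)^{J+1}}{(J+1)!}\le\frac18+16\Gamma n\Big(\frac{16e\Gamma\rho}{J}\Big)^J .$$
Now $\log\big(J/(16e\Gamma\rho)\big)\ge1+L-\log L\ge1+L/2$, and $J(1+L/2)\ge C_1(1+\frac12\log n)$. Hence $\tau\le1/4$.

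The mean labels differ by $(4C_0)^{-J}\ge ce^{-Ck_n}$. This is much larger than $n^{-1/2}$ for large $n$, because $k_n\le\log n/\log\log n$. Lemma 5 completes the proof. □
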